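# Identifiability of Sparse Linear ODEs with Arbitrary Weights and Arbitrary Initial Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Casolo, Becker and Kilbertus showed that a sparse random linear ordinary differential equation (ODE) in $n$ variables becomes identifiable from one trajectory when its mean degree $d$ passes $\ln n$. Their argument requires both the nonzero weights and the initial condition to have densities. This excludes signed and unweighted networks, as well as experiments that perturb a single variable. We remove both assumptions and determine how far the conclusions then reach. For every weight distribution and every fixed nonzero initial condition, the trajectory reveals all modes with nonzero eigenvalue, except with probability $O(e^{-cd}+n^{-c})$. A lower bound shows that $d\to\infty$ is necessary whenever the weights have an atom. We then show that the probability of identifiability is $e^{-2\mu}(1+\mu)(1+\theta\mu)+o(1)$, where $\mu=ne^{-d}$ and $\theta$ is the fraction of nonzero coordinates of the initial condition.

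## 1 Introduction and related work

A dynamical law can be learned from data only if no other law produces the same data. For linear systems $\dot x=Ax$, one trajectory suffices for Lebesgue-almost every matrix and initial condition (Stanhope et al., 2014; Qiu et al., 2022). Casolo et al. (2025) observed that sparse matrices fall outside this statement. For matrices whose entries vanish independently, they established three facts:

1. Nonzero eigenvalues are almost surely not repeated.
2. The eigenvalue zero causes a sharp identifiability threshold at mean degree $\ln n$.
3. If some initial condition identifies the system, then a random one does so almost surely.

Each proof uses that a nonzero polynomial in continuous random variables almost never vanishes. This principle also underlies structural controllability (Lin, 1974), and its analytic version underlies the zero-one law of Boullé et al. (2026). It gives no information about a regulatory network with weights $\pm1$, or about a trajectory started at $(1,\dots,1)$. In these cases exact cancellations have positive probability, and they must be excluded at all eigenvalues at once. Shimura (2026) studies eigenvalue degeneracy for sparse continuous entries and notes that comparable results are not known when the entries have atoms away from zero.

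The closest results for discrete entries are those of Luh and O'Rourke (2021) on controllability, which is equivalent to identifiability from one trajectory. They treat dense matrices. For random directed graphs, they cover a coordinate vector at constant edge probability, and the all-ones vector at edge probability $1/2$. In the sparse regime, Basak and Rudelson (2021) found the threshold for invertibility, which concerns only the eigenvalue zero. Alt and Timhadjelt (2026) prove delocalization of eigenvectors, which does not exclude orthogonality to a given vector. For sparse symmetric matrices, simple spectrum was proved at polynomial degree by Luh and Vu (2020) and at polylogarithmic degree by Lopatto and Luh (2021).

**Contributions.** We show that, for arbitrary weights and any fixed nonzero initial condition, nonzero eigenvalues cause no unidentifiability with high probability once the mean degree diverges, however slowly. We give a lower bound showing that this range is optimal. We also compute the probability of identifiability up to $o(1)$, and it does not depend on the weight distribution. In particular, a random directed graph with loops is controllable from any fixed nonzero vector, with high probability, for all edge probabilities between $(\ln n+\omega(1))/n$ and $1/2$.

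## 2 Background and problem setting

We consider the initial value problem
$$\dot x(t)=Ax(t),\qquad x(0)=x_0\in\mathbb R^n\setminus\{0\}.$$
The system $A$ is *identifiable from $x_0$* if no other real matrix generates the same trajectory. It is *globally unidentifiable* if it is identifiable from no $x_0$.

**Definition 1 (sparse ensemble).** Let $\nu$ be any probability measure on $\mathbb R\setminus\{0\}$, and let $p\in[1/2,1]$. The entries of $A$ are independent. Each is zero with probability $p$ and is otherwise drawn from $\nu$. We write
$$s=1-p,\qquad d=ns,\qquad \mu=ne^{-d}.$$

**Discussion of assumptions and limitations.** We assume no density, symmetry or moments for $\nu$, and $\nu$, $p$ and $x_0$ may all depend on $n$. Some lower bound on $p$ is needed, since constant weights and $p=0$ give a matrix of rank one. As in Casolo et al., observations are complete and exact. Our results concern geometric multiplicities, which are what identifiability depends on. We do not claim that the eigenvalues are algebraically simple.

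**Main goal.** We ask how likely $A$ is to be identifiable from a prescribed $x_0$, and which part of $A$ remains determined when it is not.

Throughout, $u\cdot v=\sum_i u_iv_i$, also for complex vectors. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2 (hidden mode).** A number $\lambda\in\mathbb C$ is a *hidden mode* of $(A,x_0)$ if $u^\top A=\lambda u^\top$ and $u\cdot x_0=0$ for some nonzero $u\in\mathbb C^n$.

**Lemma 1** (Hautus, 1969; Stanhope et al., 2014). *The system $A$ is identifiable from $x_0$ if and only if there is no hidden mode. An eigenvalue of geometric multiplicity at least two is always hidden. If no nonzero mode is hidden, every matrix generating the same trajectory agrees with $A$ on the image of $A^n$.*

*Proof.* The trajectory spans $K=\operatorname{span}\{A^kx_0:k\ge0\}$. A matrix generates it exactly when it agrees with $A$ on $K$. The hidden modes are the eigenvalues of $A^\top$ on the invariant subspace $K^\perp\subseteq\mathbb C^n$, so there are none exactly when $K=\mathbb R^n$. If they are all zero, then $(A^\top)^n$ vanishes on $K^\perp$, and $K$ contains the image of $A^n$. Finally, a left eigenspace of dimension at least two contains a nonzero vector orthogonal to $x_0$. ∎

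## 3 System-level unidentifiability

Let $\kappa(A)$ be the largest geometric multiplicity of a nonzero eigenvalue of $A$, or zero if there is none. For weights with a density, $\kappa(A)\le1$ almost surely (Casolo et al., 2025, Lemma 1). A single atom makes this false.

**Lemma 2 (lower bound).** *Suppose $\nu(\{w\})=\alpha>0$, $n\ge4$ and $1\le d\le\sqrt n$. Then $P(\kappa(A)\ge2)\ge c\,\alpha^2d^2e^{-2d}$.*

*Proof.* Row $i$ equals $we_i^\top$ with probability $\beta=\alpha s(1-s)^{n-1}$, independently over $i$. In that case $e_i$ is a left eigenvector for $w$. We have $\alpha de^{-d-1}\le n\beta\le1$. Hence exactly two such rows occur with probability $\binom n2\beta^2(1-\beta)^{n-2}\ge c(n\beta)^2$. ∎

Our first theorem is an upper bound of the same form.

**Theorem 1.** *For every $n$, $p\ge1/2$ and $\nu$,*
$$P(\kappa(A)\ge2)\le C(e^{-cd}+n^{-c}).$$

Thus, for a fixed $\nu$ with an atom and $d\ge1$, this probability tends to zero **if and only if** $d\to\infty$. For large $d\le\ln n$ it equals $e^{-\Theta(d)}$.

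The proof is in Appendix A.5 and has two ingredients. First, after a small fraction of coordinates is discarded, every eigenvector with nonzero eigenvalue has only $O(n^2)$ solutions of $v_i+v_j=v_k+v_l$. This is the order of the number of trivial solutions. We prove it by counting dimensions, so the sizes of the weights play no role.

Second, a random row with order $\ln n$ nonzero entries is very unlikely to annihilate such a vector, which permits a union bound over all eigenvalues. When $d$ is small, no row has that many entries. We use rare directed paths that act like a single vertex of logarithmic degree at every nonzero eigenvalue.

## 4 Trajectory unidentifiability

Even when $\kappa(A)\le1$, a prescribed initial condition could be orthogonal to a left eigenvector. The next theorem shows that this is unlikely for every choice of $x_0$.

**Theorem 2.** *For every $n$, $p\ge1/2$, $\nu$ and deterministic $x_0\neq0$,*
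$$P\big((A,x_0)\text{ has a nonzero hidden mode}\big)\le C(e^{-cd}+n^{-c}).$$

The proof is in Appendix A.6. By Lemma 1, the trajectory then determines $A$ on all generalized eigenspaces with nonzero eigenvalue, even far below the threshold $d=\ln n$. For example, let $\nu$ be fixed with unit variance, and let $s\to0$ and $d\to\infty$. The sparse circular law (Rudelson and Tikhomirov, 2019) implies that these spaces have total dimension $(1-o(1))n$ with high probability.

Only the eigenvalue zero remains, and its effect can be read off the zero rows and columns.

**Theorem 3 (probability of identifiability).** *Let $\theta=|\operatorname{supp}x_0|/n$. Uniformly in $p\ge1/2$, $\nu$ and $x_0\ne0$, as $n\to\infty$,*
$$P(A\text{ is identifiable from }x_0)=e^{-2\mu}(1+\mu)(1+\theta\mu)+o(1),$$
$$P(A\text{ is globally unidentifiable})=1-e^{-2\mu}(1+\mu)^2+o(1).$$

The proof is in Appendix A.7. For weights with a density, Lin's theorem reduces this question to reachability and bipartite matchings, as studied by Erdős and Rényi (1964). The main content of Theorem 3 is that atoms do not change the answer.

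**Remark on the earlier bounds.** Lemma 2 of Casolo et al. bounds the probability of global unidentifiability from below by $1-e^{-\mu}(1+\mu)+o(1)$. The true value is obtained by squaring the subtracted term, and no weight distribution allows a further improvement beyond $o(1)$. The probability of an unlucky initial condition, which is zero in their setting, is $(1-\theta)\mu(1+\mu)e^{-2\mu}+o(1)$. It vanishes on both sides of the threshold. For $x_0=e_1$ it reaches about $0.29$ at $\mu=1/\sqrt2$.

## 5 Conclusion

The threshold at mean degree $\ln n$ holds for all weight distributions and all fixed nonzero initial conditions. Below it, the loss of identifiability is confined to the eigenvalue zero as long as the mean degree diverges. For weights with an atom, this condition cannot be weakened. We leave open algebraic simplicity of the nonzero eigenvalues and the best constant in the exponent of Theorem 1.

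## A Theoretical results

Theorems 1 and 2 are trivial for bounded $d$. Until Appendix A.7 we therefore assume that $d$, and hence $n\ge2d$, exceeds a sufficiently large absolute constant.

The rows of $A$ are $a_1,\dots,a_n$. A *random row* is a vector of independent copies of $A_{11}$. Since $A^\top$ has the law of $A$, statements about right eigenvectors also hold for left eigenvectors. All events below are semialgebraic. Choices made after conditioning serve only to bound sections of these events, so they need not be measurable.

### A.1 Anti-concentration and small supports

Write $Q(Y)=\sup_zP(Y=z)$. We use the zero-width cases of two classical inequalities for independent real random variables.

- (Rogozin, 1961) $Q(\sum_iY_i)\le C\big(\sum_i(1-Q(Y_i))\big)^{-1/2}$.
- (Kesten, 1969) If the $Y_i$ are identically distributed and $Q(Y_1)\le1/2$, then $Q(Y_1+\dots+Y_L)\le C\,Q(Y_1)/\sqrt L$.

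They apply to the complex variables below after a generic real-linear projection $\mathbb C\to\mathbb R$.

If $a$ is a random row and $v$ has $k\ge1$ nonzero coordinates, then
$$Q(a\cdot v)\le\min\big\{C/\sqrt{ks},\ e^{-\min(ks,1)/3}\big\}.\tag{1}$$
The first bound is Rogozin's. For the second, let $\pi_j$ be the probability that the first $j$ terms indexed by $\operatorname{supp}v$ sum to a given $z$. Then $\pi_j\le(1-s)\pi_{j-1}+s(1-\pi_{j-1})$. This gives $\pi_k\le(1+(1-2s)^k)/2$, which implies the bound.

**Lemma 3.** *There is an absolute $\delta>0$ such that the following hold for each fixed $b\in\mathbb R^n$.*

*(a) For $k_0\ge1$, the probability that $(\lambda-A)v=b$ for some $\lambda\ne0$ and some $v$ with $\operatorname{supp}v\supseteq\operatorname{supp}b$ and $k_0\le|\operatorname{supp}v|\le\delta n$ is at most $Ce^{-dk_0/6}+ne^{-n/6}$.*

*(b) If $\mu=O(1)$, then with probability $1-o(1)$ every solution of $Av=b$ with $|\operatorname{supp}v|\le\delta n$ is supported on zero columns of $A$.*

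*Proof.* Fix $1\le k\le\delta n$. Put $\sigma=\min(ks,1)$ and $\Delta=n\sigma/k=\min(d,n/k)$. Taking $\delta$ small makes $\Delta$ larger than any required constant. A row *meets* a set $S$ if it has a nonzero entry there. For $|S|=k$ this has probability at most $\sigma$. We will use
$$\sum_{j\le k}\binom nj\sigma^j\le(e\Delta)^k.$$

For fixed $S$ of size $k$ and a fixed set $T$ of at least $n-k$ rows, we claim that
$$P\big(\exists v:\ \operatorname{supp}v=S,\ a_i\cdot v=b_i\ \forall i\in T\big)\le(e\Delta)^ke^{-\sigma(n-2k)/3}\le e^{-\Delta k/5}.\tag{2}$$
On this event, choose $J\subseteq T$ indexing a basis of the restricted rows $a_i|_S$, $i\in T$. Then $|J|\le k$ and each row in $J$ meets $S$. Moreover, every vector with support $S$ that solves the equations in $J$ solves all those in $T$. For each possible $J$, condition on its rows, fix one such vector, and apply (1) to the rows in $T\setminus J$. Summing over $J$ gives (2).

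(a) Let $S=\operatorname{supp}v$. Each row in $S\setminus\operatorname{supp}b$ meets $S$, because $a_i\cdot v=\lambda v_i\ne0$. The probabilities of this event, summed over all $S\supseteq\operatorname{supp}b$ of size $k$, total at most $(e\Delta)^k$. The rows outside $S$ are independent of it and must satisfy the event in (2). Size $k$ therefore contributes at most $(e\Delta)^ke^{-\Delta k/5}\le e^{-\min(dk,n)/6}$. Now sum over $k\ge k_0$.

(b) If $k\ge n/d^2$, then $\binom nk\le(e\Delta^2)^k$. By (2), size $k$ again contributes at most $e^{-\min(dk,n)/6}$, and these terms sum to $o(1)$.

Let $k<n/d^2$. A row has exactly one nonzero entry in $S$ with probability $\eta=ks(1-s)^{k-1}$. We have $(n-1)\eta\ge kd-2k$ and $ks\le1-\eta$. A row with $b_i=0$ cannot have exactly one nonzero entry in $S$, and a row with $b_i\neq0$ must meet $S$. If $b\ne0$, this has probability at most $ks(1-\eta)^{n-1}$.

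If $b=0$ and some column in $S$ is nonzero, then some row has at least two nonzero entries in $S$. The probability is then at most $n(ks)^2(1-\eta)^{n-1}$. In either case the total is at most
$$\sum_{k\ge1}\frac{2k^2d^2}{n}\Big(\frac{e^3\mu}{k}\Big)^k=O(\mu d^2/n)=O(d^2e^{-d})=o(1).\qquad∎$$

### A.2 Additive energy

Fix $\varepsilon=\min(\delta,e^{-82})$. For $v\in\mathbb C^N$ and $U\subseteq[N]$, define
$$E_U(v)=\#\{(i,j,k,l)\in U^4:\ v_i+v_j=v_k+v_l\}.$$
Call $v$ *spread* if $E_U(v)\le5N^2$ for some $U$ with $|U|\ge(1-2\varepsilon)N$. Bounding concentration by such counts goes back to Halász (1977).

**Lemma 4.** *Let $v\in\mathbb C^N$ and $|U|\ge0.9N$. Let $r_1,\dots,r_h$ be independent random rows of length $N$, and let $\gamma_1,\dots,\gamma_h$ be nonzero complex numbers. Condition on the number $D_j$ of nonzero entries of each $r_j$ in $U$, and suppose that every $D_j\le0.6N$.*

*(a) If $\sum_jD_j\ge4$, then $Q(\sum_j\gamma_j\,r_j\cdot v)\le C\,E_U(v)/N^4$.*

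*(b) Suppose $D_1\ge4L$, no value occurs more than $N/10$ times in $v$, and $N$ is large in terms of the integer $L$. Then $Q(r_1\cdot v)\le C\,E_U(v)/(N^4\sqrt L)$.*

*Proof.* Generate each row on $U$ as a list of distinct uniform positions with independent weights. Condition on everything except $f$ of these positions, where $f=4$ in (a) and $f=4L$ in (b). The sum becomes a constant plus $\sum_{k\le f}w_kv_{I_k}$, with fixed nonzero $w_k$.

In (a), each position is uniform on at least $0.3N$ elements of $U$, given the previous ones. Their joint law is thus at most $C$ times the uniform law on $U^4$, and we set $U'=U$. In (b), the positions are distinct uniform elements of a set $U'\subseteq U$ of size at least $0.3N$. Their joint law is at most twice the uniform law on $(U')^f$.

It therefore suffices to treat independent uniform $I_k\in U'$. The numbers $w_kv_i$ generate a free abelian group of finite rank. Fourier inversion over its dual torus and Hölder's inequality give
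$$Q\Big(\sum_kw_kv_{I_k}\Big)\le\prod_k\Big(\int|\mathbb E\,\chi(w_kv_{I_1})|^f\,d\chi\Big)^{1/f}=P(Y_1+\dots+Y_{f/4}=0).$$
Here the $Y_j$ are independent copies of $v_{I_1}+v_{I_2}-v_{I_3}-v_{I_4}$. The equality holds because each integral is the probability that $w_k(Y_1+\dots+Y_{f/4})=0$.

By Cauchy–Schwarz, $Q(Y_1)=P(Y_1=0)\le E_U(v)/(0.3N)^4$. This proves (a). In (b) we also have $Q(Y_1)\le Q(v_{I_1})\le1/3$, so Kesten's inequality applies. ∎

**Lemma 5.** *Let $r_1,\dots,r_h$ be independent random rows of length $N$, with $h\le N$ and $hNs\ge(\ln N)/20$. Fix a list of at most $2N$ equations $\sum_j\gamma_j\,r_j\cdot v=z$, each with its own spread vector $v$, nonzero coefficients $\gamma_j$ and value $z$. The probability that at least one of them holds is at most $CN^{-c}$.*

*Proof.* By Chernoff bounds, outside an event of probability $CN^{-c}$, the rows have $D\ge(\ln N)/40$ nonzero entries in total and each has at most $0.6N$. We discard this event once for the whole list.

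Fix an equation and the set $U$ of its spread vector. Given the numbers of nonzero entries of the rows, the probability that fewer than four lie in $U$ is at most
$$\binom D3(2\varepsilon)^{D-3}\le8(4\varepsilon)^{D-3}\le CN^{-2}.$$
By Lemma 4(a), the case where at least four lie in $U$ also contributes at most $CN^{-2}$. Sum over the list. ∎

### A.3 Eigenvectors are spread

The next lemma handles all $\lambda\in\mathbb C$ at once. For fixed $\lambda$, conditioning on a basis of rows is standard; see Kahn et al. (1995). Fix $b\in\mathbb R^n$ and define linear forms on $\mathbb C^{n+1}$ by
$$F_i(\lambda):\ (v,\tau)\mapsto a_i\cdot v-\lambda v_i+\tau b_i.$$

**Lemma 6.** *Let the rows $a_i$ be independent with arbitrary laws. Fix a subspace $W\subseteq\mathbb C^{n+1}$, a set $V\subseteq W$, and disjoint $I,J\subseteq[n]$ with $I\ne\emptyset$. Suppose $Q(a_i\cdot v)\le\rho\le1$ for all $i\in I$ and $(v,\tau)\in V$. Restrict all forms to $W$. With probability at most $2n^2\rho^{|I|-1}$, there is a $\lambda$ for which the forms $(F_j(\lambda))_{j\in J}$ are linearly independent, have a common zero in $V$, and span every $F_i(\lambda)$ with $i\in I$.*

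*Proof.* Condition on the rows in $J$. Let $\Lambda$ be the set of $\lambda$ satisfying the first two conditions, and assume it is nonempty. For $i\in I$, let $\Lambda_i\subseteq\Lambda$ be the set where $F_i(\lambda)$ lies in the span.

The sets $\Lambda_i$ are independent. Evaluating at a common zero in $V$ shows that $P(\lambda\in\Lambda_i)\le\rho$ for each $\lambda\in\Lambda$. Each $\Lambda_i$ is cut out of $\Lambda$ by minors of size $|J|+1$, which are polynomials in $\lambda$ of degree at most $n$. Hence either $\Lambda_i=\Lambda$ or $|\Lambda_i|\le n$.

Suppose $\bigcap_i\Lambda_i\ne\emptyset$. Either all $\Lambda_i$ equal $\Lambda$, or one of them has at most $n$ elements, one of which lies in all the others. These cases have probability at most $\rho^{|I|}$ and $|I|\,n\rho^{|I|-1}$. ∎

We combine this with an adaptation of the double counting of additive relations by Ferber et al. (2021). They count vectors over a finite field. Here the relations cut out subspaces, to which Lemma 6 applies.

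**Lemma 7.** *Fix $b\in\mathbb R^n$ and $k_0\ge1$. Outside an event of probability $Ce^{-dk_0/6}+C/n$, the following holds. If $(\lambda-A)v=b$ with $\lambda\ne0$, $\operatorname{supp}v\supseteq\operatorname{supp}b$ and $|\operatorname{supp}v|\ge k_0$, then $v$ is spread, and it remains spread after any set of at most $2\sqrt n$ coordinates is deleted.*

*Proof.* Call $U$ *large* if $|U|\ge(1-\varepsilon)n$, and let $E(v)$ be the minimum of $E_U(v)$ over large $U$. By Lemma 3(a), it suffices to show that, with probability $1-C/n$, every solution with $\lambda\neq0$ and $|\operatorname{supp}v|>\delta n$ has $E(v)\le4n^2$.

Put $m=\lfloor\varepsilon n/2\rfloor$, and let $L$ be a large constant chosen below. Call a row *bad for $U$* if its number of nonzero entries in $U$ lies outside $[4L,0.6n]$.

*Step 1: a likely event.* Let $\mathcal G$ be the event that the following three statements hold.

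1. No solution with support larger than $\delta n$ takes any value more than $n/10$ times.
2. Every large $U$ has at most $m$ bad rows.
3. No left eigenvector with nonzero eigenvalue has support size in $[\sqrt n,\delta n]$.

For the first statement, fix $S$ with $|S|>n/10$, and let $W$ consist of the $(v,\tau)$ with $v$ constant on $S$. Then $\dim W=n+2-|S|$. A solution in $W$ forces a basis $J$ of the restricted forms to omit at least $|S|-1$ rows. Apply Lemma 6 with $I=[n]\setminus J$ and $\rho=C/\sqrt{\delta d}$ from (1). Summing over $S$ and $J$ bounds the failure probability by $4^n\cdot2n^2\rho^{n/10-2}\le e^{-n}$.

By Chernoff bounds, the second statement fails with probability at most $ne^{-n/50}+4^ne^{-dm/10}$, once $d$ is large in terms of $L$. The third is covered by Lemma 3(a). Hence $P(\mathcal G)\ge1-C/n$.

*Step 2: fixing the energy.* Fix a large $U$ and a number $H=2^k\cdot4n^2\le n^4$, with $k\ge0$ an integer. Let $V_{U,H}$ be the set of $v$ that take no value more than $n/10$ times and satisfy
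$$H<E(v)=E_U(v)\le2H.$$
Let $\mathcal F$ be the event that $\mathcal G$ holds and some solution with $\lambda\ne0$ lies in $V_{U,H}$.

Condition on the number of nonzero entries of each row in $U$, and write $P'$ for the conditional law. The rows stay independent, and the set $R$ of bad rows is now fixed. We may assume $|R|\le m$. By Lemma 4(b), for $i\notin R$ and $v\in V_{U,H}$,
$$Q(a_i\cdot v)\le\rho:=\frac{C_1H}{n^4\sqrt L}.$$
Here $C_1$ does not depend on $L$, and we may assume $n^{-3}\le\rho\le1$.

*Step 3: random relations.* Independently of $A$, draw $m$ independent uniform quadruples from $[n]^4$. Let $\phi_1,\dots,\phi_m$ be the corresponding forms $v\mapsto v_i+v_j-v_k-v_l$.

Fix a matrix in $\mathcal F$ and a solution $(\lambda,v)$ witnessing this. Linear dependencies among the rows $a_i-\lambda e_i$, $i\in R$, are left eigenvectors supported in $R$. The support of a generic dependency is the union of all their supports, so this union has fewer than $\sqrt n$ elements. Removing it from $R$ leaves a set $R'$ of linearly independent rows.

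We claim that, with probability at least $(H/(2n^4))^m$, all the $\phi_k$ vanish at $v$ and form an independent family together with these rows. Choose them one at a time. The forms chosen so far and the rows in $R'$ span a space of some dimension $r\le2m$. This space projects injectively onto some $r$ coordinates, so it contains no nonzero form avoiding them. The remaining coordinates form a large set, which carries more than $H$ quadruples whose forms vanish at $v$. At most $2n^2\le H/2$ of them give the zero form. This proves the claim.

*Step 4: comparison.* Suppose the event in the claim occurs. Then
$$W=\{(y,\tau):\phi_1(y)=\dots=\phi_m(y)=0\}$$
has dimension $n+1-m$, and the forms $F_i(\lambda)$, $i\in R'$, are independent on $W$. Extend $R'$ to a set $J$ indexing a basis of all $n$ restricted forms. They vanish at $(v,1)$, so $|J|\le n-m$. Thus $I=[n]\setminus(J\cup R)$ has at least $m-\sqrt n$ elements, none of them bad.

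For each fixed independent family $\phi_1,\dots,\phi_m$, apply Lemma 6 with $V=\{(y,\tau)\in W:y\in V_{U,H}\}$, and sum over the at most $3^n$ such pairs $(I,J)$. By Fubini's theorem,
$$P'(\mathcal F)\Big(\frac H{2n^4}\Big)^m\le3^n\cdot2n^2\rho^{\,m-\sqrt n-1}.$$
The factor $H^m$ cancels, leaving
$$P'(\mathcal F)\le3^n\cdot2n^2\,\big(2C_1/\sqrt L\big)^m\,n^{3(\sqrt n+1)}\le10^{-n}$$
if $L$ is large in terms of $\varepsilon$. A union bound over $U$ and $H$ completes the proof. ∎

### A.4 Relays

Ferber et al. (2023) use rare vertices of high degree to control the rank of a sparse matrix. We need a larger degree than any vertex may have, and we obtain it from a path.

Put $\ell=\lfloor\ln n/(10d)\rfloor$ and $g=2\ell+1$. A *relay* is an ordered tuple of $g$ distinct indices, relabelled $-\ell,\dots,\ell$, with these properties:

- The nonzero entries of its $g\times g$ block are exactly $w_j=A_{j+1,j}$ for $-\ell\le j<\ell$.
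- The columns $j<0$ and the rows $j>0$ vanish outside this block.

For $\ell=0$, a relay is an index with zero diagonal entry. The *planted law* chooses a uniform tuple and conditions it to be a relay.

**Lemma 8.** *The planted law of $A$ is within total variation distance $n^{-1/4}$ of its original law.*

*Proof.* Let $Z$ count relays. The planted law has density $Z/\mathbb EZ$, so it suffices to show $\operatorname{Var}Z\le n^{-1/2}(\mathbb EZ)^2$. For $\ell=0$ this holds because $Z\sim\mathrm{Bin}(n,p)$.

For $\ell\ge1$ we have $d,g\le\ln n$ and $e^{2\ell d}\le n^{1/5}$. A relay prescribes $2\ell$ nonzero entries and at most $2\ell n+g^2$ zeros. Therefore
$$\mathbb EZ\ge(1-o(1))\,n\,d^{2\ell}e^{-2\ell d}\ge n^{4/5}.$$
Two disjoint tuples share at most $2g^2$ prescribed entries, all of them zeros.

Given one relay, the expected number of directed paths with $2\ell$ edges that intersect it is at most $g^2(1+d)^{2\ell}\le g^2n^{1/5}$. To see this, choose a common index and its position on the new path, and extend in both directions. Each step follows the relay in at most one way, or uses one of at most $n$ other entries, each nonzero with probability at most $s$. Hence
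$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le p^{-2g^2}-1+g^2n^{-3/5}\le n^{-1/2}.\qquad∎$$

Under the planted law, let $A'$ be the matrix on the other $N=n-g$ indices. Let $r_j$ for $j\le0$ be row $j$, and let $q_j$ for $j\ge0$ be column $j$, both restricted to those indices. Given the tuple, $A'$ belongs to the sparse ensemble with the same $p$ and $\nu$. The $r_j$ and $q_j$ are random rows, and $A'$, the $r_j$, the $q_j$ and the $w_j$ are independent. Since $(\ell+1)d\ge(\ln n)/10$, Lemma 5 applies to each of the families $(r_j)$ and $(q_j)$.

For $\lambda\ne0$, let $\gamma_j$ be the product of the nonzero factors $w_k/\lambda$ over the path edges between $j$ and $0$, with $\gamma_0=1$. Define
$$r(\lambda)=\sum_{j\le0}\gamma_jr_j,\qquad q(\lambda)=\sum_{j\ge0}\gamma_jq_j,\qquad M(\lambda)=\begin{pmatrix}\lambda-A'&-q(\lambda)\\-r(\lambda)^\top&\lambda\end{pmatrix}.$$

Consider $u^\top A=\lambda u^\top$, and let $u'$ be the part of $u$ outside the relay. The columns $j<0$ give $u_j=\gamma_ju_0$. The columns $j\ge0$ give $\lambda u_j=w_ju_{j+1}+q_j\cdot u'$, with the first term absent for $j=\ell$. These determine $u_1,\dots,u_\ell$ and leave the condition
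$$q(\lambda)\cdot u'=\lambda u_0.\tag{3}$$
The remaining columns give $u'^\top(\lambda-A')=u_0\,r(\lambda)^\top$. Thus $u\mapsto(u',u_0)$ is an isomorphism from the left eigenspace of $A$ at $\lambda$ onto the left kernel of $M(\lambda)$.

### A.5 Proof of Theorem 1

Keep $p$ and $\nu$ fixed, and write $P_n(k)$ for the probability that $\kappa\ge k$ in dimension $n$.

*Step 1: a logarithmic bound.* By Lemma 3(a), outside an event of probability $Ce^{-cd}$, all left and right eigenvectors with nonzero eigenvalue have support larger than $\delta n$. Suppose this holds and some $\lambda\ne0$ has geometric multiplicity exactly $k$.

Draw $k$ independent uniform indices. Each reduces the dimension of the space of left eigenvectors for $\lambda$ vanishing at the indices drawn so far, with probability at least $\delta$. So with probability at least $\delta^k$, they form a set $I$ of size $k$ on which no such eigenvector vanishes identically. The other $n-k$ rows of $A-\lambda$ then form a basis of its row space.

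Apply Lemma 6 with $W=\{\tau=0\}$, $J=[n]\setminus I$, and $V$ the vectors with support larger than $\delta n$. By (1) we may take $\rho=\delta/e$. The situation above therefore has probability at most $2n^2\delta^{-k}\rho^{k-1}\le Cn^2e^{-k}$. Summing gives
$$P_n(k)\le Ce^{-cd}+C/n\qquad\text{for }k\ge3\ln n.\tag{4}$$

*Step 2: a recursion.* We use the bordering method of Costello et al. (2006), with a relay as the border. We claim that for $k\ge2$,
$$P_n(k)\le P_{n-g}(k+1)+Ce^{-cd(k-1)}+Cn^{-c}.\tag{5}$$

By Lemma 8 we may work under the planted law. For each nonzero eigenvalue $\lambda$ of $A'$ with geometric multiplicity at least $k-1$, choose a right eigenvector $y$ and a left eigenvector $z$, each with at least $k-1$ nonzero coordinates. By Lemma 7 they are all spread, except with probability $Ce^{-cd(k-1)}+C/n$. Condition on $A'$ and the $w_j$. By Lemma 5, except with probability $Cn^{-c}$, all these choices satisfy $r(\lambda)\cdot y\ne0$ and $q(\lambda)\cdot z\ne0$.

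Now suppose $M(\lambda)$ has corank at least $k$ for some $\lambda\ne0$. Then $\lambda-A'$ has corank at least $k-1$. By the preceding paragraph, $r(\lambda)$ lies outside its row space and $q(\lambda)$ lies outside its column space. The border therefore raises the rank by two while raising the size by one. So $\lambda-A'$ has corank at least $k+1$, which proves (5).

Iterate (5) from $k=2$ until $k\ge3\ln n$, and then apply (4). The dimension falls by only $O(\ln^2n)$, so the mean degree stays above $d/2$. The terms $e^{-cd(k-1)}$ form a geometric series, and the other errors total $O(n^{-c}\ln n)$. Decreasing $c$ proves the theorem. ∎

### A.6 Proof of Theorem 2

Call an event *negligible* if its probability is at most $C(e^{-cd}+n^{-c})$. By Lemma 8, this means the same under the original and planted laws. Lemma 7 is used with $k_0=1$.

*Case 1: $\ell=0$ or $|\operatorname{supp}x_0|\le\sqrt n$.* Use the planted law. Outside a negligible set of tuples, $x_0$ vanishes at all relay indices other than $0$, and its restriction $x'$ to the complement of the relay is nonzero. Fix such a tuple, and let $\xi$ be the coordinate of $x_0$ at index $0$. A nonzero hidden mode $\lambda$ gives a left null vector $(u',u_0)$ of
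$$G(\lambda)=\begin{pmatrix}\lambda-A'&x'\\-r(\lambda)^\top&\xi\end{pmatrix}$$
that also satisfies (3). The matrix $G$ does not involve the $q_j$. Outside negligible events it has two properties.

First, it is singular for at most $n$ nonzero values of $\lambda$. Given $A'$, choose $\lambda_*$ so large that $z=(\lambda_*-A')^{-1}x'$ exists and its support contains that of $x'$. By Lemma 7 with $b=x'$, the vector $z$ is spread. Lemma 5 then gives
$$\det G(\lambda_*)=\det(\lambda_*-A')\,\big(\xi+r(\lambda_*)\cdot z\big)\ne0.$$
So $\lambda^\ell\det G(\lambda)$ is a nonzero polynomial, and its degree is at most $n$.

Second, $G(\lambda)$ has corank at most one for every $\lambda\ne0$. Otherwise it has a nonzero right null vector with last coordinate zero. This gives $A'y=\lambda y$ and $r(\lambda)\cdot y=0$. By Theorem 1 and Lemma 7, $A'$ has at most $N$ eigenvectors with nonzero eigenvalue up to scaling, and all are spread. Lemma 5 excludes these equations.

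Now condition on everything except the $q_j$. There are at most $n$ candidates $(\lambda,u',u_0)$ up to scaling. By Lemma 5, it is negligible that a candidate with $u'$ spread satisfies (3). Any other candidate satisfying (3) extends to a left eigenvector of $A$ that violates the conclusion of Lemma 7. That event is negligible too.

*Case 2: $\ell\ge1$ and $|\operatorname{supp}x_0|>\sqrt n$.* Use the original law. Fix $S\subseteq\operatorname{supp}x_0$ of size $\lceil\sqrt n\rceil$. Reveal the rows in $S$, and let $T\subseteq S$ index those that are zero. Since $d\le(\ln n)/10$, each row is zero with probability at least $n^{-1/5}$. Hence $|T|\ge\ln n$ outside a negligible event.

Reveal all remaining entries except $A_{ij}$ with $i\notin S$ and $j\in T$. For $\lambda\ne0$, restriction to $T^c$ identifies the left eigenspace of $A$ with that of the revealed matrix $A_{T^c,T^c}$. The other coordinates are $u_j=\lambda^{-1}\sum_{i\notin T}A_{ij}u_i$. The condition $u\cdot x_0=0$ therefore reads
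$$\sum_{j\in T}\frac{(x_0)_j}{\lambda}\sum_{i\notin S}A_{ij}u_i=z,$$
where $z$ is determined by $\lambda$, $u|_{T^c}$ and the revealed entries.

List this equation for each nonzero eigenvalue of $A_{T^c,T^c}$ whose left eigenspace is one-dimensional and whose eigenvector is spread on $S^c$. By Theorem 1 and Lemma 7, the list covers all nonzero eigenvalues outside a negligible event. By Lemma 5, it is negligible that any listed equation holds. ∎

### A.7 Proof of Theorem 3

To prove uniformity, it suffices to treat sequences along which $\mu\to\mu_*\in[0,\infty]$ and $\theta\to\theta_*$. Let $\mathcal Z$ be the event that $A$ has at most one zero column, at most one zero row, and no zero row outside $\operatorname{supp}x_0$. If $\mathcal Z$ fails, then $0$ is a hidden mode.

If $\mu_*=\infty$, the number of zero columns is binomial with diverging mean. Both sides of the first formula then tend to zero.

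Suppose $\mu_*<\infty$, so that $d\to\infty$. Any $j$ given rows and $k$ given columns all vanish with probability $p^{(j+k)n-jk}$. By factorial moments, the numbers of zero columns, zero rows inside $\operatorname{supp}x_0$, and zero rows outside it converge to independent Poisson variables. Their means are $\mu_*$, $\theta_*\mu_*$ and $(1-\theta_*)\mu_*$. Thus
$$P(\mathcal Z)\to e^{-2\mu_*}(1+\mu_*)(1+\theta_*\mu_*).$$

By Theorem 2, it remains to show that $P(\mathcal Z\text{ holds and }0\text{ is hidden})\to0$. We use the method of Komlós (1967). Assume the conclusion of Lemma 3(b) for $A$ with $b\in\{0,x_0\}$, and for $A^\top$ with $b=0$.

Suppose $\mathcal Z$ holds and $u^\top[A\ \ x_0]=0$ with $u\ne0$. By $\mathcal Z$, the vector $u$ is not supported on zero rows, so $|\operatorname{supp}u|>\delta n$. The right kernel of $[A\ \ x_0]$ has dimension at least two, while $A$ has at most one zero column. Hence there is a $y$, not supported on zero columns, with $Ay\in\{0,x_0\}$. It too has support larger than $\delta n$.

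Let $\mathcal C_j$ be the event that the span of $x_0$ and the columns other than $j$ contains column $j$ and is annihilated by a vector with support larger than $\delta n$. We have shown that $\mathcal C_j$ holds for every $j\in\operatorname{supp}y$. Conditioning on the other columns and using (1) gives $P(\mathcal C_j)\le C/\sqrt{\delta d}$. By Markov's inequality, more than $\delta n$ of these events occur with probability at most $C\delta^{-3/2}d^{-1/2}\to0$. This proves the first formula.

For the second formula, draw $x_0$ from a standard Gaussian distribution, independently of $A$. If $A$ is not globally unidentifiable, then $\det[x_0,Ax_0,\dots,A^{n-1}x_0]$ is a nonzero polynomial in $x_0$, so $A$ is identifiable from $x_0$ almost surely. Integrating the first formula, which is uniform in $x_0$, with $\theta=1$ completes the proof. ∎
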